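# A Sharp Threshold for Root-n Estimation With Panel Count Data When Events Drive the Visits

Claude

*Autonomous unpublished manuscript*

We consider panel count regression when visits may be prompted, in an unspecified way, by events that have not yet been detected. Independence of events and visits is replaced by a one-sided condition: the event rate given the covariates $Z$ and the past visit times is $\exp(\beta_0^TZ)\,d\Lambda_0(t)$. Suppose that covariates and intensities are bounded, that visits occur at rate at least $\alpha$, and that dropout is recorded, independent, and no faster than exponential with rate $\gamma$. If $\alpha>\gamma$, and follow-up is unlimited or capped at a large enough multiple of $\log n$, a recursively weighted estimator of $\beta_0$ is root-$n$ consistent and asymptotically normal. A baseline with $r$ bounded derivatives is then estimated on compact intervals at rate $n^{r/(1+2r)}$. No visit model is fitted, and no visit has to be scheduled. If $\alpha\le\gamma$, no estimator is uniformly root-$n$ consistent, even for Poisson events. For finitely valued covariates and unlimited follow-up, the minimax exponent is $\min\{1/2,\alpha/(\alpha+\gamma)\}$. A fixed cap $\tau$ on follow-up destroys identification, but for such covariates the unavoidable error is only $\exp\{-(\alpha+o(1))\tau\}$.

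KEY WORDS: Balancing weights; Counting process; Informative observation times; Minimax rate; Proportional rate model; Stopping time.

## 1. INTRODUCTION

Recurrent events such as new tumors are often found only when a patient comes to the clinic. The resulting panel count data consist of the visit times and the numbers of events between them. The standard regression model for the event process $\mathbb N$ is

$$E\{\mathbb N(t)\mid Z\}=\Lambda_0(t)\exp(\beta_0^TZ).\tag{1}$$

Wellner and Zhang (2007) obtained root-$n$ estimators of $\beta_0$ from a working Poisson likelihood. Lu, Zhang, and Huang (2009) used monotone splines to reduce the computation and to estimate $\Lambda_0$ at rate $n^{r/(1+2r)}$. Both papers take the visits to be independent of $\mathbb N$ given $Z$. The second closes by asking for methods that remain valid when disease progression brings patients to the clinic.

The literature has relaxed independence in three main ways. Huang, Wang, and Zhang (2006), Sun, Tong, and He (2007), and Zhao and Tong (2011) assumed that events and visits are independent given a latent variable. Lin, Scharfstein, and Rosenheck (2004) weighted longitudinal outcomes by an inverse visit intensity that depends on recorded history. Neither approach lets an undetected event cause the visit at which it is found. Grüger, Kay, and Schumacher (1991) showed that such patient self-selection invalidates the usual likelihood. The third approach allows it by specifying a joint model for disease and visits; see Lange, Hubbard, Inoue, and Minin (2015) and Cook and Lawless (2021).

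In this article we determine when $\beta_0$ can be estimated under self-selection with no model for the visits. We assume

$$E\{d\mathbb N(t)\mid Z,\ \text{visit times before }t\}=\exp(\beta_0^TZ)\,d\Lambda_0(t).\tag{2}$$

Thus past visits do not predict new events, while past events may influence visits freely. Condition (2) holds under (1) with conditionally independent visits, whether or not $\mathbb N$ is Poisson. It also holds in the intensity model of Andersen and Gill (1982) when the visits are arbitrary stopping times of the underlying filtration, which may include unrecorded symptoms. It generally fails when visits reveal a persistent frailty.

With bounded covariates and intensities, and with recorded independent dropout, the answer depends on the minimal visit rate $\alpha$ and the dropout rate $\gamma$. For unlimited follow-up, uniform root-$n$ estimation is possible if and only if $\alpha>\gamma$. For finitely valued covariates we also find the minimax exponent below this threshold, and the exponential order of the loss caused by a cap on follow-up. To our knowledge, no earlier estimator is root-$n$ consistent in this setting.

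The method draws on several older ideas. Weights determined by the past are standard for sequential moment restrictions (Chamberlain, 1992) and temporal difference learning (Bradtke and Barto, 1996). Our recursion has the form of the least mean squares filter of Widrow and Hoff (1960). Dropout is handled by inverse probability weighting (Robins and Rotnitzky, 1992). The inequality $\alpha>\gamma$ also arises when the Kaplan–Meier method is used to estimate the mean of an exponential lifetime under exponential censoring; see Gill (1983). The new step is a system of signed weights that change only at visits, eliminate $\Lambda_0$, and decay at the visit rate whatever causes the visits.

Section 2 describes the model and the estimators. Section 3 states the asymptotic results. Section 4 works through a two-arm example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. THE MODEL AND A RECURSIVE WEIGHTING METHOD

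A subject has a covariate $Z\in\mathbb R^d$, an event process $\mathbb N$, and a visit process $O$ with jump times $T_1<T_2<\cdots$. Put $T_0=0$ and $\Delta\mathbb N_j=\mathbb N(T_j)-\mathbb N(T_{j-1})$. Both counting processes start at zero and are defined on $[0,\infty)$. They may jump together, so an event may trigger an immediate visit.

Let $D$ be the dropout time. Let $\tau\in(0,\infty]$ be a cap on follow-up, which may depend on $n$. For each of $n$ independent and identically distributed subjects we observe $Z$, $D\wedge\tau$, and the pairs $(T_j,\Delta\mathbb N_j)$ with $T_j\le D\wedge\tau$. There is no examination at $D\wedge\tau$, and the reason for a visit is not recorded.

Write $\mathcal V_t=\sigma\{Z,O(s):s\le t\}$ and $\mathcal F_t=\sigma\{Z,O(s),\mathbb N(s):s\le t\}$. The precise meaning of (2) is

$$E\int H\,d\mathbb N=E\int H e^{\beta_0^TZ}\,d\Lambda_0$$

for every nonnegative $\mathcal V$-predictable process $H$.

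This identity allows $\Delta\mathbb N_j$ to be multiplied by a weight fixed at $T_{j-1}$. If events were seen continuously, we could estimate $\beta_0$ by weighting them with $g(t)(Z-\bar Z)e^{-\beta^TZ}$, where $g$ tapers to zero and $\bar Z$ is the sample mean. With panel counts, a subject's weight cannot follow $g$ between visits. We therefore let the subjects who do visit absorb the discrepancy of those who do not.

Fix $t_1\le\tau$, not depending on $n$, and a Lipschitz function $g$ that vanishes on $[t_1,\infty)$. For estimating $\beta_0$ we take $g\ge0$ with $\int g>0$, for example $g(t)=(1-t/t_1)_+$. Define

$$\mathcal R(t)=\{i:D_i>t\},\qquad R(t)=|\mathcal R(t)|,\qquad k=\lceil\log n\rceil,\qquad L=\tau\wedge\inf\{t:R(t)\le k^2\}.$$

Given a vector $X=X(Z)$ and a scalar function $\psi(Z)$, construct right-continuous weights on $[0,L]$ as follows.

S0: (**Initializing**) Set $W_i(0)=g(0)\psi(Z_i)$.

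S1: (**Tracking the imbalance**) Maintain

$$a(t)=\frac1k\sum_{i\in\mathcal R(t)}\{g(t)\psi(Z_i)-W_i(t)\}X_i.\tag{3}$$

S2: (**Updating at a visit**) When subject $i$ visits at time $t$, set $W_i(t)=a(t-)^TX_i$. Keep this value until that subject's next visit.

S3: (**Summing the counts**) For a function $\phi(Z)$, compute

$$U(\psi,\phi)=\sum_{i=1}^n\ \sum_{j\ge1:\,T_{ij}\le D_i\wedge L}\frac{W_i(T_{ij}-)\,\phi(Z_i)\,\Delta\mathbb N_{ij}}{R(T_{ij})}.\tag{4}$$

The weights are linear in $\psi$ and require one pass through the ordered visits and dropouts. They involve neither the counts nor $\beta$, $\alpha$, or $\gamma$. A vector-valued $\psi$ is treated coordinatewise.

**The stratified estimator.** Partition the covariate space into cells $B_l$ with centers $z_l$ and sample proportions $\hat p_l$. If $Z$ takes finitely many values, use these values as the cells. In general, use cubes of side $1/k$. Let $X$ be the vector of cell indicators and put $U_l=U(1_{B_l},1)$. Given a known bound $M$ on $|\beta_0|$, let $(\check\theta_n,\check\beta_n)$ minimize

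$$\sum_l\big|U_l-\hat p_l\,\theta\exp(\beta^Tz_l)\big|,\qquad \theta\in\mathbb R,\ |\beta|\le M.$$

**The regression estimator.** Take $X=(1,Z^T)^T$ and set

$$S_n(\beta)=U(Z,e^{-\beta^TZ})-\bar Z\,U(1,e^{-\beta^TZ}).\tag{5}$$

Let $\hat\beta_n$ be a zero of $S_n$ closest to $\check\beta_n$, or $\check\beta_n$ itself if there is no zero.

**The baseline estimator.** Let $K$ be a bounded function supported on $[0,1]$, with $\int K=1$ and $\int v^jK(v)\,dv=0$ for $1\le j<r$. Define $\hat\Lambda_n(t)=U(1,e^{-\hat\beta_n^TZ})$, computed with $X=(1,Z^T)^T$ and with $g$ replaced by

$$g_{t,h}(s)=\int_{(s-t)/h}^\infty K(v)\,dv.$$

## 3. ASYMPTOTIC RESULTS

Fix positive constants $\alpha$, $\gamma$, and $M$. Let $\mathcal P$ be the class of laws satisfying (2) and the following conditions.

C1: $|Z|\le M$, $|\beta_0|\le M$, and the eigenvalues of $\mathrm{Var}(Z)$ are at least $1/M$.

C2: $\mathbb N$ and $O$ have $\mathcal F$-intensities bounded by $M$.

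C3: The $\mathcal V$-intensity $q(t)$ of $O$ is at least $\alpha$.

C4: $D$ is finite and independent of $(Z,\mathbb N,O)$. Its survival function $G$ is continuous, with $G(0)=1$ and $G(t)\ge e^{-\gamma t}/M$.

C5: $\theta_0=\int g\,d\Lambda_0\ge1/M$.

*Remark 1.* C3 concerns only the law of the visit times and covariates. It does not require any visits to be unrelated to the disease. No smoothness of the visit law, in time or in $Z$, is assumed.

**Theorem 1 (Rate of Convergence).**

(a) Suppose that $\alpha>\gamma$ and that $\tau\ge c_0\log n$ for some $c_0>1/\alpha$; the value $\tau=\infty$ is allowed. Then, uniformly over $\mathcal P$,

$$\hat\beta_n-\beta_0=O_p(n^{-1/2}).$$

(b) Let $\alpha$, $\gamma$, and $\tau\ge t_1$ be arbitrary. For every $\varepsilon\in(0,\alpha)$, uniformly over the laws in $\mathcal P$ under which $Z$ takes at most $M$ values,

$$\check\beta_n-\beta_0=O_p\Big(n^{-\min\{1/2,\ \alpha/(\alpha+\gamma)\}+\varepsilon}+e^{-(\alpha-\varepsilon)\tau}\Big).$$

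To state the limit law we need the limiting weights. Let $X=(1,Z^T)^T$. For scalar $\psi$, put $w(t)=g(0)\psi(Z)$ for $t<T_1$, and $w(t)=\bar a(T_j)^TX$ for $T_j\le t<T_{j+1}$. Here $\bar a$ is the locally bounded solution of the Volterra equation

$$E\{q(t)XX^T\}\,\bar a(t)=g'(t)E\{\psi(Z)X\}+E\{q(t)w(t-)X\}.\tag{6}$$

In the next theorem, $w$ is the vector obtained from $\psi=Z-EZ$. Let $Y(t)=\mathbb N(t)-\mathbb N(T_{O(t)})$ be the number of undetected events, and put

$$V(t)=w(t)e^{-\beta_0^TZ}Y(t),\qquad \kappa(t)=1(D>t)/G(t).$$

**Theorem 2 (Asymptotic Normality).** Under the conditions of Theorem 1(a), for each fixed law in $\mathcal P$,

$$\sqrt n(\hat\beta_n-\beta_0)=A^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_p(1)\ \to_d\ N\{0,A^{-1}\mathrm{Var}(\xi)A^{-1}\},$$

where $A=\theta_0\mathrm{Var}(Z)$ and

$$\xi=(Z-EZ)\int g\,(\kappa-1)\,d\Lambda_0+\int_0^\infty\kappa(t)w(t-)\{e^{-\beta_0^TZ}d\mathbb N(t)-d\Lambda_0(t)\}+\int_0^\infty\{V(t)-EV(t)\}\,d\kappa(t).$$

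The improper integrals converge in mean square.

*Remark 2.* Inference does not require an estimate of $\mathrm{Var}(\xi)$. Split the sample into a fixed number of equal groups and apply Student's interval to the group estimates. By Theorem 2, the coverage is asymptotically correct for every coordinate with positive limiting variance.

**Theorem 3 (Baseline Mean Function).** In addition to the conditions of Theorem 1(a), suppose that $\Lambda_0$ has a bounded $r$th derivative on $[0,t_1]$ for an integer $r\ge1$. Let $h=n^{-1/(1+2r)}$ and $t_0<t_1$. Then $\hat\Lambda_n-\Lambda_0=O_p(n^{-r/(1+2r)})$, both at each point of $[0,t_0]$ and in $L_2[0,t_0]$.

*Remark 3.* This is the rate obtained by Lu, Zhang, and Huang (2009) under independent visits. Projecting $\hat\Lambda_n$ onto the nondecreasing functions cannot increase its $L_2$ error.

**Theorem 4 (Lower Bound).** Let $M$ be sufficiently large. There is $c>0$ such that, for all large $n$, every $\tau$, and every estimator $\tilde\beta_n$,

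$$\sup_{P\in\mathcal P}P\left[|\tilde\beta_n-\beta_0|\ge c\max\Big\{n^{-1/2},\ \Big(\frac{\log n}{n}\Big)^{\alpha/(\alpha+\gamma)},\ e^{-\alpha\tau}\Big\}\right]\ge\frac14.$$

The bound still holds if the supremum is restricted to laws with the following properties: $Z$ is uniform on $\{0,1\}^d$; $D$ is exponential with rate $\gamma$; $\mathbb N$ has $\mathcal F$-intensity $\alpha e^{\beta_0^TZ}$; and $O$, given $Z$ alone, is a Poisson process with rate $\alpha$. For finite $\tau$, two such laws with different $\beta_0$ generate the same observed data distribution.

*Remark 4.* Take $\tau=\infty$. Theorems 1 and 4 show that uniform root-$n$ estimation is possible exactly when $\alpha>\gamma$. A subject with visit rate $\alpha$ and dropout rate $\gamma$ makes $\alpha/\gamma$ visits on average, so the threshold is one visit per subject. For finitely valued covariates, $\check\beta_n$ attains the minimax exponent on both sides of the threshold without knowledge of $\alpha$ or $\gamma$.

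## 4. AN EXAMPLE: A TWO-ARM TRIAL

Let $Z\in\{0,1\}$, let $D$ be exponential with rate $\gamma$, and let $\tau=\infty$. Events follow a Poisson process with rate $\alpha$ in both arms, so $\beta_0=0$. Control patients visit according to an independent Poisson process with rate $\alpha$. Treated patients feel each event and visit at once. The visit times therefore have the same law in both arms.

Let $T^*$ be the last visit before dropout, with $T^*=0$ if there is none. At a stationary point $(\beta,\Lambda)$ of the expected Poisson log likelihood, differentiation in $\beta$ and in the scale of $\Lambda$ gives

$$E\{\mathbb N(T^*)\mid Z=z\}=e^{\beta z}E\Lambda(T^*),\qquad z=0,1.$$

The left side is $\alpha/\gamma$ for $z=1$ and $\alpha\{1/\gamma-1/(\alpha+\gamma)\}$ for $z=0$. Hence $e^\beta=1+\gamma/\alpha$. With three visits per patient on average, the likelihood targets a rate ratio of $4/3$ for a treatment that has no effect on the events.

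Theorem 2 applies to this trial whenever $\alpha>\gamma$. Equation (6) gives the weight $\{g(s)+g'(s)/\alpha\}\psi(Z)$ to an interval that begins at $s>0$. The derivative term corrects for the delay between an event and its detection. The recursion (3) finds the corresponding correction when the visit law is unknown.

## 5. FINAL REMARKS AND FURTHER PROBLEMS

Under (2) and C1–C5, visits caused by undetected events need not be modeled. The attainable accuracy is governed by how often long intervals between visits are seen to their end.

There are three main limitations. First, (2) generally fails when visits carry information about a persistent frailty, so the results complement the latent variable methods of Section 1. Second, dropout must be recorded and independent, and C3 excludes the bounded number of visits and the minimum spacing assumed by Lu, Zhang, and Huang (2009). Third, consistency requires the cap on follow-up to grow with $n$. Theorem 4 shows that no method can avoid this last requirement in the present model.

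We have not shown that $\hat\beta_n$ is efficient, and we have not studied its finite sample behavior. The efficiency bound remains open, as does the minimax exponent for continuous covariates when $\alpha<\gamma$.

## APPENDIX: PROOFS AND TECHNICAL DETAILS

Fix $\alpha'\in(0,\alpha)$. Unless stated otherwise, the constants $c$ and $C$, and the meaning of "large $n$," depend only on $\alpha,\alpha',\gamma,M,d$, and $t_1$. Throughout, $n$ is large and $|X|$, $|\psi|$, and $|\phi|$ are bounded by $C$. Put $\|g\|^2=\int g'^2$, so that $\sup|g|\le C\|g\|$. Write

$$\langle f\rangle_t=R(t)^{-1}\sum_{i\in\mathcal R(t)}f_i(t).$$

Sums over subjects with no stated range run over the current risk set. Conditions (2), C1, and C2 give $d\Lambda_0\le C\,dt$.

Let $E^*$ denote expectation given the order statistics of $D_1,\dots,D_n$, and let $\|\cdot\|_*$ be the corresponding $L_2$ norm. Under this conditioning, $R$, $L$, and the dropout instants are deterministic. Subjects leave in a uniformly random order, independent of their other variables.

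Let $\mathcal G_t$ be generated by all the $\mathcal V_{i,t}$ and the labels of the subjects who have left by time $t$. Define $\mathcal H_t$ in the same way from the $\mathcal F_{i,t}$. The weights are $\mathcal G$-adapted. By independence, $O_i$ has $\mathcal G$-intensity $q_i\in[\alpha,M]$, and both $O_i$ and $\mathbb N_i$ have $\mathcal H$-intensities at most $M$. Almost surely, different subjects have no common jumps, and no jump occurs at a dropout.

Consider the event that $R(t)\ge nG(t)/2$ on $[0,L]$. If it fails, then for some $m\ge k^2$ at most $m$ of the uniform variables $G(D_i)$ lie below $2m/n<1$. By Chernoff's bound, this has probability at most $\sum_{m\ge k^2}e^{-m/4}=o(1)$. All bounds on $E^*$ are asserted on the event just described, where

$$R(t)\ge cne^{-\gamma t}\quad(t\le L),\qquad L\ge\min\{\tau,\gamma^{-1}\log(cn/k^2)\}\ge t_1.\tag{A1}$$

We also need a bound on the undetected count. On $\{T_j\le t\}$, C2 gives

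$$E\{e^{\mathbb N(t)-\mathbb N(T_j)}\mid\mathcal F_{T_j}\}\le e^{M(e-1)t},\qquad P(T_{j+1}>t\mid\mathcal F_{T_j})\ge e^{-Mt}.$$

Condition both inequalities on $(Z,T_1,\dots,T_j)$ and divide. This yields $E\{e^{Y(t)}\mid\mathcal V_t\}\le e^{eMt}$. Jensen's inequality and independence then give

$$E^*[\{1+Y_i(t)\}^2\mid\mathcal G_t]\le C(1+t)^2.\tag{A2}$$

**Lemma A1.** Let $Q=\sum W_i^2+k|a|^2$. Whatever the dimension of $X$,

$$E^*\frac{Q(t)}{R(t)}\le C\|g\|^2e^{-\alpha't}\quad(t\le L),\qquad E^*\int_0^Le^{\alpha't}\langle(a^TX)^2\rangle_t\,dt\le C\|g\|^2.$$

*Proof.* Between jumps, $dQ=2g'\sum\psi_i\,a^TX_i\,dt$. At a visit by subject $i$, the vector $a$ changes by $X_i(W_i-a^TX_i)/k$, where all quantities are evaluated just before the jump. Therefore

$$\Delta Q=-(1-|X_i|^2/k)(W_i-a^TX_i)^2\le0.$$

By (3),

$$\sum(W_i-a^TX_i)^2=Q+k|a|^2+\sum(a^TX_i)^2-2g\sum\psi_i\,a^TX_i.$$

For large $n$ we have $q_i(1-|X_i|^2/k)\ge\alpha'$. Between dropouts, the predictable drift of $Q/R$ is thus at most

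$$-\alpha'Q/R-\tfrac12\alpha'\langle(a^TX)^2\rangle+C(g^2+g'^2).\tag{A3}$$

When subject $i$ leaves a risk set of size $m$,

$$\Delta Q=-W_i^2+2a^TX_i(W_i-g\psi_i)+|X_i|^2(W_i-g\psi_i)^2/k.$$

By (3), the middle term averages over $i$ to $-2k|a|^2/m$. The conditional mean of $\Delta Q$ is therefore at most $-Q/m+C(Q/m+g^2)/k$. It follows that the conditional mean of the jump of $Q/R$ is at most

$$C(Q/m+g^2)/\{k(m-1)\}.\tag{A4}$$

For fixed $n$, these formulas bound $Q$ deterministically on bounded intervals, so the compensated terms are martingales. Moreover, $\sum_{m=2}^n\{k(m-1)\}^{-1}\le C$, $Q(0)/n\le C\|g\|^2$, and $g$ vanishes after $t_1$. Apply (A3), (A4), and Gronwall's inequality to $e^{\alpha't}Q/R$. This proves the first bound. Retaining the second term of (A3) proves the other. ∎

Lemma A1 bounds the mean absolute weight by a multiple of $e^{-\alpha't/2}$. Stratified weights decay twice as fast.

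**Lemma A2.** Suppose that $X$ is the vector of indicators of at most $Ck^d$ cells and that $\|g\|\le C$. Then $E^*\langle|W|\rangle_t\le Ce^{-\alpha't}$ for $t\le L$.

*Proof.* Lemma A1 covers $t\le t_1$. Fix $p\in(1,2]$ and put

$$Q_p=\sum|W_i|^p+k\sum_l|a_l|^p,\qquad \eta=4k^{1-p}.$$

Since $|x|^p\le1+x^2$, Lemma A1 gives $E^*Q_p(t_1)/R(t_1)\le C$. After $t_1$, the weights in cell $l$ sum to $-ka_l$.

A visit by subject $i$ in cell $l$ changes $Q_p$ by

$$\Delta_i=|a_l|^p-|W_i|^p+k|a_l+(W_i-a_l)/k|^p-k|a_l|^p.$$

Convexity gives $\Delta_i\le0$. The inequality $|x+y|^p\le|x|^p+p|x|^{p-1}\mathrm{sgn}(x)y+2|y|^p$ gives, once $\eta\le p-1$,

$$\Delta_i\le-(1-\eta)|W_i|^p+p|a_l|^{p-1}\mathrm{sgn}(a_l)W_i.$$

Summing over the risk set, we obtain

$$\sum q_i\Delta_i\le\alpha\sum\Delta_i\le-\alpha(1-\eta)Q_p.$$

A dropout changes $Q_p$ by $-|W_i|^p+k|a_l+W_i/k|^p-k|a_l|^p$, which satisfies the same upper bound as $\Delta_i$. In conditional mean, a dropout from a risk set of size $m$ therefore multiplies $Q_p/R$ by at most $1+\eta/(m-1)$. By (A1), the product of these factors up to time $t$ is at most $\{en/R(t)\}^\eta\le Ce^{\eta\gamma t}$. Consequently

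$$E^*\langle|W|\rangle_t\le\{E^*Q_p(t)/R(t)\}^{1/p}\le C\exp[-\{\alpha(1-\eta)-\eta\gamma\}t/p].$$

Choose $p<\alpha/\alpha'$ and note that $\eta\to0$. ∎

Let $U(t)$ be the part of (4) contributed by visits up to time $t$. Let $\tilde U(t)$ be the same sum with $|W_i|$ in place of $W_i\phi_i$. Put $\bar{\mathbb N}_i=\mathbb N_i-e^{\beta_0^TZ_i}\Lambda_0$ and, for integer $u$,

$$\sigma(u,v)=n^{-1/2}\sum_{u\le m\le v}(1+m)e^{(\gamma-\alpha')m/2}.$$

**Lemma A3.** Suppose that $\phi(Z)e^{\beta_0^TZ}=\omega^TX$ with $|\omega|\le1$. Let $J(t)=\langle W\phi Y\rangle_t$. On $[0,L]$,

$$U=I_0-I_1+I_2+I_3-J,\tag{A5}$$

where

$$I_0(t)=\int_0^tg\,\langle\psi\,\omega^TX\rangle\,d\Lambda_0,\qquad I_1(t)=\int_0^t\frac{k\,\omega^Ta}{R}\,d\Lambda_0,\qquad I_2(t)=\int_0^t\frac1{R(s)}\sum W_i(s-)\phi_i\,d\bar{\mathbb N}_i(s),$$

and $I_3(t)$ is the sum of the jumps of $J$ at dropouts up to time $t$. For integer $u\le v\le L$ and $j=2,3$,

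$$\|I_j(v)-I_j(u)\|_*\le C\|g\|\sigma(u,v),\qquad \|J(v)\|_*\le C\|g\|(1+v)e^{-\alpha'v/2},\qquad \|\tilde U(L)\|_*\le C\|g\|.$$

*Proof.* An event increases $U+J$ by $W_i(s-)\phi_i/R(s)$, whether or not a visit occurs with it. A visit transfers the subject's weighted undetected count from $J$ to $U$. The only other changes in $U+J$ occur at dropouts. Splitting $d\mathbb N_i$ into $e^{\beta_0^TZ_i}d\Lambda_0+d\bar{\mathbb N}_i$ and using (3) gives (A5).

The processes $\bar{\mathbb N}_i$ need not be martingales. Nevertheless, for bounded $\mathcal G$-predictable $H_i$ supported on a common interval of length one,

$$E^*\Big(\sum_{i=1}^n\int H_i\,d\bar{\mathbb N}_i\Big)^2\le C\,E^*\sum_{i=1}^n\int H_i^2\,dt.\tag{A6}$$

For the diagonal terms, write $\bar{\mathbb N}_i$ as a compensated counting process plus a process with bounded derivative, and use C2. For $i\ne l$, the product of the two integrals equals

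$$\int\Big\{\int_{[0,t)}H_l\,d\bar{\mathbb N}_l\Big\}H_i(t)\,d\bar{\mathbb N}_i(t)$$

plus the symmetric term. Condition on all dropout times and on the complete data of all subjects other than $i$. The integrand is then $\mathcal V_i$-predictable, so the expectation is zero by (2). This proves (A6). Apply it on successive unit intervals and use Lemma A1, (A1), and Minkowski's inequality to bound $I_2$.

If subject $i$ leaves at time $s$, then $J$ jumps by $\{J(s-)-W_i\phi_iY_i(s)\}/R(s)$. Given $\mathcal H_{s-}$, the departing subject is uniform on the risk set, so these jumps are martingale differences. By (A2),

$$E^*\{I_3(v)-I_3(u)\}^2\le C\sum_{\text{dropouts }s\in(u,v]}(1+s)^2R(s)^{-2}E^*\langle W^2\rangle_{s-}.\tag{A7}$$

The sum of $R(s)^{-2}$ over dropouts up to time $t$ is at most $2/R(t)$. Grouping by unit intervals gives the bound for $I_3$. The bound for $J$ follows from Jensen's inequality, (A2), and Lemma A1.

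Finally, a visit at $s$ reveals at most $Y_i(s-)+1$ events. Hence

$$d\tilde U(s)\le R(s)^{-1}\sum|W_i(s-)|\{1+Y_i(s-)\}\,dO_i(s).\tag{A8}$$

By C2, the integral of the right side over a unit interval has second moment at most $C\int E^*\langle W^2(1+Y)^2\rangle_s\,ds$. Use (A2), Lemma A1, and Minkowski's inequality once more. ∎

### Proof of Theorem 1 (Rate of Convergence)

We first treat the stratified estimator, for either choice of cells. Here constants may also depend on the fixed function $g$ and on $\varepsilon$.

Take $\psi=1_{B_l}$, $\phi=1_{B_l}e^{-\beta_0^TZ}$, and $v=\min\{\tau,(\log n)/(\alpha+\gamma)\}$. By (A1), $t_1\le v\le L$. Since $R\ge cn$ on the support of $g$,

$$E^*|I_0(v)-\theta_0\hat p_l|\le Cn^{-1/2}.$$

The inequality $k|a|/R\le(k/R)^{1/2}(Q/R)^{1/2}$ and Lemma A1 give $E^*|I_1(v)|\le C\sqrt k\,\sigma(0,v)$. Lemma A2, (A2), and (A8) give

$$E^*|J(v)|+E^*|U(L)-U(v)|\le C(1+v)e^{-\alpha'v}.$$

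Combine these bounds with Lemma A3 and take $\alpha'$ close enough to $\alpha$. We obtain

$$E^*|U(\psi,\phi)-\theta_0\hat p_l|\le C\rho_n,\qquad \rho_n=n^{-\min\{1/2,\alpha/(\alpha+\gamma)\}+\varepsilon}+e^{-(\alpha-\varepsilon)\tau}.$$

The weights for $\psi=1_{B_l}$ vanish outside $B_l$. By linearity, the sums $\tilde U(L)$ for the separate cells add up to the one for $\psi=1$, whose mean is bounded by Lemma A3. If there are $\nu$ cells of diameter at most $\delta$, it follows that

$$E^*\sum_l|U_l-\hat p_l\theta_0e^{\beta_0^Tz_l}|\le C(\nu\rho_n+\delta).\tag{A9}$$

With probability tending to one, the distribution with masses $\hat p_l$ at $z_l$ has covariance at least $I/(2M)$. In that case, for all $\theta$ and all $|\beta|\le M$,

$$\sum_l\hat p_l|\theta e^{\beta^Tz_l}-\theta_0e^{\beta_0^Tz_l}|\ge c|\beta-\beta_0|.\tag{A10}$$

This is immediate from C5 when $\theta$ is below a small positive constant. Otherwise put $b=\beta-\beta_0$. The left side is at least

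$$c\sum_{l,m}\hat p_l\hat p_m|e^{b^Tz_l}-e^{b^Tz_m}|\ge c\sum_{l,m}\hat p_l\hat p_m|b^T(z_l-z_m)|\ge c|b|,$$

by boundedness and the covariance bound.

The definition of $\check\beta_n$, (A9), and (A10) give $\check\beta_n-\beta_0=O_p(\nu\rho_n+\delta)$. Taking $\nu\le M$ and $\delta=0$ proves (b). Under the conditions of (a), taking $\nu\le Ck^d$ and $\delta\le C/k$ gives $\check\beta_n-\beta_0=O_p(1/k)$.

Now let $X=(1,Z^T)^T$ and choose $\alpha'>\max(\gamma,1/c_0)$. Let $\zeta$ be the first time in $[0,L]$ at which the smallest eigenvalue of $\langle XX^T\rangle$ is less than half that of $E(XX^T)$, with $\zeta=\infty$ if there is none. Given the dropout times, the risk sets are fixed sets of independent subjects. Hoeffding's inequality therefore gives $P(\zeta<\infty)\le C\sum_{m\ge k^2}e^{-cm}=o(1)$.

On $\{\zeta=\infty\}$ we have $|a|^2\le C\langle(a^TX)^2\rangle$. The Cauchy–Schwarz inequality, Lemma A1, and (A1) yield

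$$E^*\{1(\zeta=\infty)I_1(L)^2\}\le\frac{C\|g\|^2}{n}\int_0^\infty\min\Big(1,\frac{k^2e^{\gamma t}}n\Big)e^{(\gamma-\alpha')t}\,dt=o(n^{-1})\|g\|^2.\tag{A11}$$

Also, (A1) and the choice of $\alpha'$ give $\|J(L)\|_*=o(n^{-1/2})\|g\|$ and $\sigma(0,\infty)\le Cn^{-1/2}$. Lemma A3 thus implies

$$\big\|1(\zeta=\infty)\{U(\psi,\phi)-I_0(L)\}\big\|_*\le C\|g\|n^{-1/2}.\tag{A12}$$

Here $I_0(L)=\theta_0E(\psi\,\omega^TX)+O_p(n^{-1/2})$. Let $\psi$ and $\omega^TX$ range over the coordinates of $(1,Z^T)^T$. This gives

$$S_n(\beta_0)=O_p(n^{-1/2}),\qquad \dot S_n(\beta_0)=-A+O_p(n^{-1/2}),$$

where $\dot S_n$ is the Jacobian. The second derivatives of $S_n$ near $\beta_0$ are $O_p(1)$, by the bound on $\tilde U$.

With probability tending to one, the map $\beta\mapsto\beta+A^{-1}S_n(\beta)$ is consequently a contraction of the ball $\{|\beta-\beta_0|\le k^{-1/2}\}$ into itself. So $S_n$ has exactly one zero in this ball, at distance $O_p(n^{-1/2})$ from $\beta_0$. Since $\check\beta_n-\beta_0=O_p(1/k)$, this zero is $\hat\beta_n$ with probability tending to one. Taylor's formula gives

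$$\hat\beta_n-\beta_0=A^{-1}S_n(\beta_0)+o_p(n^{-1/2}).\tag{A13}$$

All the bounds used are uniform over $\mathcal P$, which proves (a). ∎

### Proof of Theorem 2 (Asymptotic Normality)

Let $\psi$ be a coordinate of $Z-EZ$ and let $\phi=e^{-\beta_0^TZ}$.

*Step 1: the limiting weights.* For a locally bounded vector function $f$, define $w^f$ as $w$ was defined, with $f$ in place of $\bar a$. Since $q\le M$,

$$E|w^f(t)-w^{\tilde f}(t)|^j\le CE\int_0^t|f-\tilde f|^j\,dO\le C\int_0^t|f-\tilde f|^j\,ds,\qquad j=1,2.\tag{A14}$$

The matrices $E\{q(t)XX^T\}$ have uniformly bounded inverses. Picard iteration therefore gives a locally bounded solution of (6), unique up to null sets.

*Step 2: convergence of the weights.* Fix an integer $u$, on which constants may now depend. For large $n$ we have $L\ge u$. Given $\eta>0$, choose a continuously differentiable $f$ with $\int_0^u|f-\bar a|^2\le\eta$. Put

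$$\delta_i=W_i-w_i^f,\qquad b=a-f,\qquad e_i(t)=w_i^f(t-)-f(t)^TX_i,\qquad \tilde Q=\sum\delta_i^2+k|b|^2.$$

The $e_i$ are bounded by a constant $C_f$. A visit by subject $i$ changes $\tilde Q$ by

$$-(\delta_i-b^TX_i)^2+2e_ib^TX_i+\frac{|X_i|^2}{k}(\delta_i-b^TX_i+e_i)^2\le-\tfrac12(\delta_i-b^TX_i)^2+2e_ib^TX_i+\frac{C_f}k.$$

Between dropouts, the drift of $\tilde Q$ is thus at most

$$-\frac\alpha2\sum(\delta_i-b^TX_i)^2+2b^T\Xi+\frac{C_fn}{k},\qquad \Xi=\sum(q_ie_i+g'\psi_i)X_i-kf'.$$

We have $(\delta_i-b^TX_i)^2\ge\frac12(b^TX_i)^2-\delta_i^2$, and $\sum(b^TX_i)^2\ge cn|b|^2$ before $\zeta\wedge u$. On that interval the drift is therefore at most $C\tilde Q+C|\Xi|^2/n+C_fn/k$.

Given the dropout times, the summands of $\Xi(t)$ are bounded, independent, and identically distributed. By (6) and (A14), their mean has norm at most $C\{|f(t)-\bar a(t)|+\sqrt\eta\}$. Hence

$$\int_0^uE^*|\Xi|^2\,dt\le Cn^2\eta+C_f(n+k^2).$$

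At a dropout from a risk set of size $m$, the calculation in Lemma A1 bounds the conditional mean jump of $\tilde Q$ by

$$-\frac{2k\,b^Ta}m+\frac{C(Q/m+1)}k\le\frac{k|f|^2}{2m}+\frac{C(Q/m+1)}k.$$

By Lemma A1, these bounds have total expectation at most $C_fk+Cn/k=o(n)$ on $[0,u]$. Also $\tilde Q(0)=k|f(0)|^2=o(n)$. Gronwall's inequality gives $\sup_{t\le u}E^*\tilde Q(t\wedge\zeta)/n\le C\eta+o(1)$. Use (A14) and let $\eta\downarrow0$ to obtain

$$\sup_{0<t\le u}E^*\{1(t\le\zeta)\langle(W-w)^2\rangle_{t-}\}\to0.\tag{A15}$$

*Step 3: linearization on $[0,u]$.* Inequalities (A6) and (A7) apply equally to the weights $W-w$, stopped at $\zeta$. By (A15), replacing $W$ with $w$ changes $I_2(u)$ and $I_3(u)$ by $o_p(n^{-1/2})$.

Put $\hat\kappa_i(t)=n1(D_i>t)/R(t)$, so that $\sum_{i=1}^n\hat\kappa_i=n$. After the replacement, $I_0(L)$, $I_2(u)$, and $I_3(u)$ equal, respectively,

$$\frac1n\sum_{i=1}^n\psi_i\int g\hat\kappa_i\,d\Lambda_0,\qquad \frac1n\sum_{i=1}^n\int_0^u\hat\kappa_i(t)w_i(t-)\phi_i\,d\bar{\mathbb N}_i(t),\qquad \frac1n\sum_{i=1}^n\int_0^u(V_i-EV)\,d\hat\kappa_i.$$

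Given all the dropout times, each sum has independent centered terms. Furthermore,

$$\max_i\sup_{t\le u}|\hat\kappa_i(t)-\kappa_i(t)|\le\sup_{t\le u}|n/R(t)-1/G(t)|=o_p(1).$$

Replacing $\hat\kappa_i$ with $\kappa_i$ therefore produces errors with conditional variance $o_p(1/n)$. For the second sum this follows from the diagonal bound in (A6). For the third it follows by integration by parts, since $V(0)=0$ and the total variation of $V$ on $[0,u]$ is at most $C\mathbb N(u)$.

*Step 4: the tail.* By Lemma A3, for $j=2,3$ and $u\le v\le L$,

$$\sqrt n\,\|I_j(v)-I_j(u)\|_*\le C\sum_{m\ge u}(1+m)e^{(\gamma-\alpha')m/2}.$$

The right side does not depend on $n$ and tends to zero as $u\to\infty$. By Step 3, the central limit theorem, and Fatou's lemma, it also bounds the standard deviation of the part over $(u,v]$ of each improper integral in $\xi$. These integrals thus converge in mean square.

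Let $n\to\infty$ and then $u\to\infty$. Recall that $I_1(L)$ and $J(L)$ are $o_p(n^{-1/2})$, and that

$$S_n(\beta_0)=U(Z-EZ,\phi)-(\bar Z-EZ)\{\theta_0+o_p(1)\}.$$

We conclude that $S_n(\beta_0)=n^{-1}\sum_{i=1}^n\xi_i+o_p(n^{-1/2})$. The theorem follows from (A13). ∎

### Proof of Theorem 3 (Baseline Mean Function)

For $t\le t_0$ and large $n$, the function $g_{t,h}$ vanishes after $t_1$ and satisfies $\|g_{t,h}\|^2\le C/h$. With $\psi=1$ and $\phi=e^{-\beta_0^TZ}$,

$$I_0(L)=\int g_{t,h}\,d\Lambda_0=\int K(v)\Lambda_0(t+hv)\,dv=\Lambda_0(t)+O(h^r).$$

By (A12), on $\{\zeta=\infty\}$ the difference $U(1,\phi)-I_0(L)$ has second moment at most $C/(nh)$. When $|\hat\beta_n-\beta_0|\le1$, substituting $\hat\beta_n$ for $\beta_0$ adds at most $C|\hat\beta_n-\beta_0|\tilde U(L)$, and $E^*\tilde U(L)^2\le C/h$.

These moment bounds are uniform in $t$, and the exceptional events do not depend on $t$. Theorem 1(a), Markov's inequality, and Fubini's theorem give an error of order $O_p\{h^r+(nh)^{-1/2}\}$, both pointwise and in $L_2[0,t_0]$. ∎

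### Proof of Theorem 4 (Lower Bound)

Let $Z$ and $D$ have the laws given in the theorem. Under $P_0$, events and visits are independent Poisson processes with rate $\alpha$, independent of $Z$. Thus $\beta_0=0$.

Fix $t^*\ge0$ and $0<\epsilon\le\alpha e^{-\alpha t^*}/2$. The law $P_1$ differs from $P_0$ only for subjects whose first covariate equals one. These subjects have ordinary events at rate $\alpha$ and, independently, additional events at rate $\epsilon$. Only the total count is observed.

An additional event before $t^*$ suppresses all visits until $t^*$. Before $t^*$, a subject with no additional event visits with intensity $\alpha e^{-\alpha x}/F(x)$, where $x$ is the time since the last visit or since entry, and

$$F(x)=\frac{\alpha e^{-\alpha x}-\epsilon e^{-\epsilon x}}{\alpha-\epsilon}\in[e^{-\alpha x}/2,\ e^{-\alpha x}],\qquad x\le t^*.$$

After $t^*$, everyone visits independently at rate $\alpha$. Ordinary events never affect the visits.

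We have $F'=-\epsilon F-\alpha e^{-\alpha x}$ and $F(0)=1$. So $F(x)$ is the probability of having neither a visit nor an additional event for a duration $x$. The next visit therefore has density $\alpha e^{-\alpha x}$ before $t^*$. It follows that $O$, given $Z$, is a Poisson process with rate $\alpha$.

All intensities are at most $2\alpha$, and the event intensity of the modified subjects is $\alpha+\epsilon$. For large $M$, both laws belong to the stated subclass of $\mathcal P$. Their regression parameters are $\log(1+\epsilon/\alpha)\ge c\epsilon$ apart.

Visits up to $t^*$ reveal only ordinary events, which are independent of $O$. Hence the data up to $t^*$ have the same law under $P_0$ and $P_1$. If $\tau<\infty$, take $t^*=\tau$ and $\epsilon=\alpha e^{-\alpha\tau}/2$. This proves non-identification and the bound $ce^{-\alpha\tau}$.

For the other two bounds we may take $\tau=\infty$, since this only adds information. For subjects with $D>t^*$, also reveal $Y(t^*)$ and all event times in $(t^*,D]$.

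Condition on the panel data up to $t^*$, and let $x$ be the time since the last visit or entry. Under $P_0$, the count $Y(t^*)$ is Poisson with mean $\alpha x$. For a modified subject under $P_1$, it is such a variable plus an independent count $\Upsilon$, where

$$\pi=P(\Upsilon\ge1)=e^{\alpha x}\epsilon\int_0^xF\le\epsilon(e^{\alpha x}-1)/\alpha,\qquad P(\Upsilon\ge2)\le\pi\epsilon x.$$

Adding a Bernoulli($\pi$) variable to a Poisson($\alpha x$) variable gives chi-square divergence $\pi^2/(\alpha x)$. The squared Hellinger distance between the two laws of $Y(t^*)$ is therefore at most $2\pi^2/(\alpha x)+4\pi\epsilon x$.

The variable $x$ is exponential with rate $\alpha$, censored at $t^*$. For $t^*\ge1$, the mean of the preceding bound is at most $C\epsilon^2e^{\alpha t^*}/t^*$. Observing the events in $(t^*,D]$ adds at most $C\epsilon^2(D-t^*)$. Multiplying by $P(D>t^*)=e^{-\gamma t^*}$, the squared Hellinger distance for one subject satisfies

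$$H^2(P_0,P_1)\le C\epsilon^2e^{(\alpha-\gamma)t^*}/t^*.$$

Choose

$$t^*=\frac{\log(n/\log n)}{\alpha+\gamma},\qquad \epsilon=c_1e^{-\alpha t^*}=c_1\Big(\frac{\log n}n\Big)^{\alpha/(\alpha+\gamma)}.$$

Then $nH^2\le Cc_1^2$. The choice $t^*=0$ and $\epsilon=c_1n^{-1/2}$ also gives $nH^2\le Cc_1^2$, because in that case $H^2\le C\epsilon^2ED$.

For small $c_1$, the two sample laws are within total variation distance $1/2$ in each case. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) states that any estimator then misses by at least half the parameter separation, with probability at least $1/4$, under one of the two laws. Taking the pair with the largest of the three separations completes the proof. ∎

## REFERENCES

Andersen, P. K., and Gill, R. D. (1982), "Cox's Regression Model for Counting Processes: A Large Sample Study," *The Annals of Statistics*, 10, 1100–1120.

Bradtke, S. J., and Barto, A. G. (1996), "Linear Least-Squares Algorithms for Temporal Difference Learning," *Machine Learning*, 22, 33–57.

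Chamberlain, G. (1992), "Comment: Sequential Moment Restrictions in Panel Data," *Journal of Business and Economic Statistics*, 10, 20–26.

Cook, R. J., and Lawless, J. F. (2021), "Independence Conditions and the Analysis of Life History Studies With Intermittent Observation," *Biostatistics*, 22, 455–481.

Gill, R. D. (1983), "Large Sample Behaviour of the Product-Limit Estimator on the Whole Line," *The Annals of Statistics*, 11, 49–58.

Grüger, J., Kay, R., and Schumacher, M. (1991), "The Validity of Inferences Based on Incomplete Observations in Disease State Models," *Biometrics*, 47, 595–605.

Huang, C.-Y., Wang, M.-C., and Zhang, Y. (2006), "Analysing Panel Count Data With Informative Observation Times," *Biometrika*, 93, 763–775.

Lange, J. M., Hubbard, R. A., Inoue, L. Y. T., and Minin, V. N. (2015), "A Joint Model for Multistate Disease Processes and Random Informative Observation Times, With Applications to Electronic Medical Records Data," *Biometrics*, 71, 90–101.

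Lin, H., Scharfstein, D. O., and Rosenheck, R. A. (2004), "Analysis of Longitudinal Data With Irregular, Outcome-Dependent Follow-Up," *Journal of the Royal Statistical Society*, Ser. B, 66, 791–813.

Lu, M., Zhang, Y., and Huang, J. (2009), "Semiparametric Estimation Methods for Panel Count Data Using Monotone B-Splines," *Journal of the American Statistical Association*, 104, 1060–1070.

Robins, J. M., and Rotnitzky, A. (1992), "Recovery of Information and Adjustment for Dependent Censoring Using Surrogate Markers," in *AIDS Epidemiology: Methodological Issues*, Boston: Birkhäuser, 297–331.

Sun, J., Tong, X., and He, X. (2007), "Regression Analysis of Panel Count Data With Dependent Observation Times," *Biometrics*, 63, 1053–1059.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wellner, J. A., and Zhang, Y. (2007), "Two Likelihood-Based Semiparametric Estimation Methods for Panel Count Data With Covariates," *The Annals of Statistics*, 35, 2106–2142.

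Widrow, B., and Hoff, M. E. (1960), "Adaptive Switching Circuits," *IRE WESCON Convention Record*, Part 4, 96–104.

Zhao, X., and Tong, X. (2011), "Semiparametric Regression Analysis of Panel Count Data With Informative Observation Times," *Computational Statistics and Data Analysis*, 55, 291–300.
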